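# The Mean of a Factorisable Quantile Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factorisable multi-task quantile model, the conditional quantiles of many responses depend on at most $r$ factors at each level, and the factors may change with the level. We ask how many factors the conditional mean then has. The mean can have full rank even when $r=1$. However, because quantiles do not cross, its normalized singular values satisfy $\sum_k s_k^{2/3}\le Cr$ under only a second moment condition. We determine exactly which decay of the singular values is possible, with and without bounds on the densities, and find different answers for one factor and for two. We then consider estimation with many tasks and densities bounded above and below on $[0,1]$. An average of nuclear norm penalized quantile regressions estimates the full-rank mean at the minimax rate $r/n$. The best rate available to principal components, reduced-rank regression or any other shrinkage of least squares is $(r/n)^{3/4}$ for $r\ge2$ and $n^{-5/6}$ for $r=1$, once there are enough covariates.

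KEY WORDS: Factor model; Minimax rate; Principal components; Quantile regression; Schatten class.

## 1. Introduction

Factor models for conditional quantiles are used to summarize large panels of asset returns, macroeconomic series and climate records (Ando and Bai, 2020; Chen et al., 2021). For responses $Y=(Y_1,\dots,Y_m)$ and covariates $X\in\mathbb R^p$, Chao, Härdle and Yuan (2016) proposed the factorisable model

$$q_j(\tau|X)=X^\top(\Gamma_\tau)_{*j},\qquad \operatorname{rank}(\Gamma_\tau)\le r,\tag{1.1}$$

where $q_j(\tau|X)$ is the conditional $\tau$-quantile of $Y_j$. Both factors and loadings may change with $\tau$. Their motivation is that principal component analysis (PCA) can miss the quantile factors of asymmetric data. We look in the opposite direction and ask what the quantile factors imply about the mean, the object for which PCA was designed.

If (1.1) holds at every level, then

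$$\mathsf E[Y|X]=\bar\Gamma^\top X,\qquad \bar\Gamma=\int_0^1\Gamma_\tau\,d\tau .\tag{1.2}$$

This matrix need not have low rank. Let $X$ indicate a group $x\in\{1,\dots,p\}$ and let $q_j(\tau|x)=\tau^{x+j}$. Every $\Gamma_\tau$ has rank one, while $\bar\Gamma$ is the Cauchy matrix $(1/(x+j+1))$, which has full rank. The question is therefore how fast the normalized singular values $s_1\ge s_2\ge\cdots$ of $\bar\Gamma$ must decay.

To our knowledge, this question has not been studied. Error bounds for quantile factor models concern one level at a time (Chao et al., 2016; Chen et al., 2021; Belloni et al., 2023; Liu, 2026). Hou et al. (2026) impose a factor structure directly on expected shortfall. The closest work is Chen and Feng (2025), who model all levels jointly and use quantile regression to recover factors that are weak in the mean. Their model has one finite set of factors for all levels, so its mean has low rank by assumption. Combining regression quantiles is also known to improve on least squares for a finite-dimensional parameter (Zou and Yuan, 2008; Zhao and Xiao, 2014). For regular errors with finite variance, that gain is a constant factor.

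Our first contribution is summarized in the following table.

| | $r=1$ | fixed $r\ge2$ |
|---|---|---|
| finite second moments | $\sup_k k^2s_k$ | $\sum_k s_k^{2/3}$ |
| densities bounded above and below | $\sum_k k^2s_k$ | $\sum_k s_k^{1/2}$ |

In each case, the displayed quantity is bounded independently of $p$ and $m$. Conversely, every finite nonincreasing sequence that obeys the bound is dominated, up to a constant, by the singular values of some model. The bounds in the last column grow as $r$ and $r^{3/4}$, and both powers are optimal.

The proofs rest on a new inequality for integrals of low-rank matrix paths (Lemma S.1.2). It combines two known ideas: piecewise approximation as a way to bound singular values (Birman and Solomyak, 1977), and the curvature estimate for matrices of fixed rank (Koch and Lubich, 2007). The curvature is unbounded where a factor appears or disappears, so we treat each scale of factor strength separately.

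Our second contribution concerns estimation. Least squares methods pay for every singular value of $\bar\Gamma$ above the noise level, whereas a quantile regression has to find only $r$ factors. We show that averaging quantile regressions improves on least squares by a power of the sample size, and we find that power. The gap occurs for densities between $1/2$ and $2$ on $[0,1]$, so it is unrelated to heavy tails.

Section 2 treats the singular values and Section 3 treats estimation. All proofs are in the supplementary material. The paper contains no numerical study.

**Notations.** For a matrix $A$, the singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|A\|$, $\|A\|_*$, $\|A\|_F$ are the spectral, nuclear and Frobenius norms. We put $[A]_\gamma=\sum_k\sigma_k(A)^\gamma$. With $\Sigma=\mathsf E[XX^\top]$, let

$$\|S\|_{L_2(P_X)}^2=m^{-1}\mathsf E\|S^\top X\|_2^2,\qquad s_k=m^{-1/2}\sigma_k(\Sigma^{1/2}\bar\Gamma).$$

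Quantile functions are left-continuous, and $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$. Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and absolute.

## 2. Singular Values of the Mean

Section 2.1 gives the upper bounds, and Section 2.2 shows that they cannot be improved.

### 2.1. Upper Bounds

We use the following assumptions.

**(A1)** (Model) $\Sigma$ is finite and positive definite, (1.1) holds almost surely for every $\tau\in(0,1)$, and $v^2=m^{-1}\mathsf E\|Y\|_2^2<\infty$.

**(A2)** (Densities) Given $X=x$, each $Y_j$ is supported on an interval, which may depend on $(x,j)$. On this interval it has a density between $\underline f>0$ and $\bar f<\infty$.

Neither assumption restricts the dependence between responses, and no factor is required to be strong. Under (A1) the responses may be discrete and $\Gamma_\tau$ may jump. Panel models without covariates are included by letting $X$ indicate the time period.

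**Theorem 2.1.** *Under (A1):*

*(i) $\sum_k s_k^{2/3}\le C\,r\,v^{2/3}$.*

*(ii) If $r=1$, then $s_k\le Cv/k^2$ for all $k$.*

**Theorem 2.2.** *Under (A1) and (A2):*

*(i) $\sum_k s_k^{1/2}\le C\,r^{3/4}(v+1/\underline f)^{1/2}$.*

*(ii) If $r=1$, then $\sum_{k\ge3}k^2s_k\le4\bar f/\underline f^2$.*

The proofs are in Section S.1. For bounded responses, a Riemann sum for (1.2) gives $s_k\le Crk^{-3/2}$, which is not enough for Theorem 2.1(i). The theorem shows that this decay can be saturated on only a bounded number of dyadic ranges of $k$ when $r$ is fixed.

**Remark 2.3** (Tails). Theorem 2.2(i) is proved under a weaker condition than (A2): each $q_j(\cdot|x)$ is locally absolutely continuous with derivative at most $\underline f^{-1}\{\tau(1-\tau)\}^{-3/2}$. This covers the two-piece normal model of Chao et al. (2016) with bounded scales. Applying Theorem 2.1 to $u\mapsto q_j(\tau u|x)$ gives the same bounds for the expected shortfall matrix $\tau^{-1}\int_0^\tau\Gamma_u\,du$, with $v/\sqrt\tau$ in place of $v$. For that conclusion, (1.1) is needed only at levels below $\tau$.

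### 2.2. Sharpness

**Theorem 2.4.** *Let $d_1\ge\dots\ge d_K>0$. In each case below there are dimensions $p,m$ and a model satisfying (A1), with responses in $[0,1]$, such that $s_k\ge c\,d_k$ for all $k\le K$:*

*(a) $\sum_k d_k^{2/3}\le1$, with $r=2$;*

*(b) $\max_k k^2d_k\le1$, with $r=1$;*

*(c) $\sum_k d_k^{1/2}\le1$, with $r=2$ and densities between $1/2$ and $2$ on $[0,1]$;*

*(d) $\sum_k k^2d_k\le1$, with $r=1$ and densities between $1/2$ and $2$ on $[0,1]$.*

*Moreover, the orders $r$ in Theorem 2.1(i) and $r^{3/4}$ in Theorem 2.2(i) are attained.*

Section S.2 gives the constructions.

**Remark 2.5** (Number of mean factors). For fixed $r$, the largest possible number of $s_k$ above $n^{-1/2}$ is of order $n^{1/3}$, $n^{1/4}$, $n^{1/4}$ and $n^{1/6}$ in cases (a) to (d). Quantile factors are often viewed as additions to the mean factors. Under (1.1), the mean can have many more detectable factors than any quantile.

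## 3. Estimation of the Mean

We now fix a design $\mathbf X\in\mathbb R^{n\times p}$ of rank $p$ and observe $\mathbf Y\in\mathbb R^{n\times m}$. The distribution $P_X$ is the empirical distribution of the rows $X_i$. The risk of an estimator $\tilde\Gamma$ is

$$\mathsf E\|\tilde\Gamma-\bar\Gamma\|^2_{L_2(P_X)}=(nm)^{-1}\mathsf E\|\mathbf X(\tilde\Gamma-\bar\Gamma)\|_F^2 .$$

**(A3)** (Sampling) The $Y_{ij}$ are independent, take values in $[0,1]$, and have densities between $1/2$ and $2$ on $[0,1]$.

Let $\mathcal M_r$ be the class of models satisfying (A1) and (A3). Assumption (A3) is much stronger than what Section 2 requires. It strengthens the lower bounds below, but the known common support is a limitation of Theorem 3.1.

### 3.1. Oracle Properties of Averaged Quantile Regression

Let $\hat\Gamma_\tau$ minimize, to within $\epsilon\ge0$,

$$\frac1{nm}\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top S_{*j})+\frac{10\sqrt{p+m}}{nm}\|\mathbf XS\|_*\quad\text{subject to }\mathbf XS\in[0,1]^{n\times m}.\tag{3.1}$$

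When $\mathbf X^\top\mathbf X=nI_p$, this is the convex program of Chao et al. (2016) with a range constraint added. For an integer $L\ge\sqrt n$, define

$$\hat\Gamma_{\rm av}=L^{-1}\sum_{l=1}^L\hat\Gamma_{(l-1/2)/L}.$$

**Theorem 3.1.** *For every design and every model in $\mathcal M_r$,*

$$\mathsf E\|\hat\Gamma_{\rm av}-\bar\Gamma\|_{L_2(P_X)}^2\le C\Big\{\frac{r(p+m)}{nm}+\epsilon\Big\}.$$

The proof is in Section S.3.1. The estimator does not use $r$. The underlying bound at a single level is of a known type (Chao et al., 2016; Alquier et al., 2019). We prove a version in expectation and without logarithms, as needed for the comparison below.

### 3.2. Limits of Least Squares

Call $\tilde\Gamma$ a *shrinkage estimator* if $\tilde\Gamma=T\mathbf X^\top\mathbf Y$, where the $p\times p$ matrix $T$ may depend arbitrarily on the data. This class contains ridge regression, reduced-rank regression with any rank selection rule (Reinsel and Velu, 1998), and nuclear norm penalized least squares (Yuan et al., 2007). For $\mathbf X=I_n$, it contains PCA with any shrinkage of the singular values.

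**Theorem 3.2.** *There is an absolute constant $C_0\ge4$ such that, for every design with $m\ge C_0p$ and every model in $\mathcal M_r$,*

$$\inf_{\tilde\Gamma\ \mathrm{shrinkage}}\mathsf E\|\tilde\Gamma-\bar\Gamma\|^2_{L_2(P_X)}\asymp\sum_k\min(s_k^2,1/n).$$

See Section S.3.2. The upper bound comes from singular value thresholding and is essentially known (Bunea et al., 2011; Koltchinskii et al., 2011). The lower bound allows $T$ to depend on the true model.

We now give the minimax rates. Put

$$\psi_1=\min\{p/n,\;n^{-5/6}\},\qquad \psi_r=\min\{p/n,\;(r/n)^{3/4}\}\quad(r\ge2).$$

**Theorem 3.3.** *Let $\mathbf X$ be the indicator matrix of $p$ groups of size $n/p$, and let $1\le r\le p\le m$.*

*(i) The minimax risk over $\mathcal M_r$ is of order $r/n$. It is attained by $\hat\Gamma_{\rm av}$ with $\epsilon\le1/n$.*

*(ii) If $m\ge C_0p$, the minimax risk over $\mathcal M_r$ among shrinkage estimators is of order $\psi_r$.*

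*(iii) If $p\le\sqrt n$, the minimax risk over $\mathcal M_r$ among all measurable functions of $\mathbf X^\top\mathbf Y$ is of order $\psi_r$.*

*(iv) If $r\ge2$ and the density requirement is removed from (A3), the minimax risk among all estimators is of order $\min\{p/n,(r/n)^{2/3}\}$. It is attained by singular value thresholding.*

The proof is in Section S.3.3. All its upper bounds hold for every design with $p\le m$.

With $p=n$ and $m\ge C_0n$, part (ii) shows that PCA is polynomially suboptimal for the mean. Part (iii) shows that the loss occurs when the least squares coefficients are formed, so no further processing of them can repair it. For $r=2$ and $p\le n^{1/4}$, pooling these coefficients across tasks does not improve on the rate $p/n$ of separate regressions. Part (iv) shows that, for $r\ge2$, the advantage of quantile regression requires some regularity of the responses.

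**Remark 3.4** (Smoother densities). No finite amount of smoothness closes the gap. Let $r=2$ and fix an integer $a\ge1$. Require the quantile functions to have derivatives up to order $a+1$ bounded by a sufficiently large constant. Then the rate in (i) is unchanged, and the rate in (ii) becomes $\min\{p/n,n^{-(2a+3)/(2a+4)}\}$, with constants depending on $a$ and on the derivative bound. See Section S.3.5.

---

# SUPPLEMENTARY MATERIAL

Sections S.1 and S.2 prove the results of Section 2, and Section S.3 proves those of Section 3. Standard tools are stated in Section S.4.

## S.1: Proofs for the Upper Bounds

By a linear change of covariates, we may assume in this section that $\Sigma=mI_p$. Identify $S\in\mathbb R^{p\times m}$ with the function $(x,j)\mapsto x^\top S_{*j}$, where $x\sim P_X$ and $j$ is uniform. Then $\|S\|_F$ is the $L_2$ norm of this function, $s_k=\sigma_k(\bar\Gamma)$, and $\int_0^1\|\Gamma_\tau\|_F^2\,d\tau=v^2$.

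Write $S\le S'$ for the almost sure order of these functions. The path $\Gamma_\tau$ is nondecreasing in this order. Let $\alpha(S)$ and $\beta(S)$ be the $L_2$ norms of the positive and negative parts, and put $\omega=\alpha^2-\beta^2$. Since $(b-a)^2\le2(b|b|-a|a|)$ for real $a\le b$,

$$\|S'-S\|_F^2\le2\{\omega(S')-\omega(S)\}\qquad\text{whenever }S\le S'.\tag{S.1}$$

### S.1.1. Proof of Theorems 2.1(i) and 2.2(i)

Monotonicity gives $(1-\tau)\alpha(\Gamma_\tau)^2+\tau\beta(\Gamma_\tau)^2\le v^2$. Cover $(0,1)$ by the intervals $[\ell,2\ell]$ and $[1-2\ell,1-\ell]$, for $\ell=1/4,1/8,\dots$. For such an interval $J$ with left endpoint $\tau_J$, put $S(t)=\ell^{1/2}\Gamma_{\tau_J+\ell t}$ for $t\in[0,1]$. Then

$$\|S(t)\|_F\le v,\qquad \int_J\Gamma_\tau\,d\tau=\ell^{1/2}\int_0^1S(t)\,dt .$$

Lemma S.1.1(a) gives $[\int_J\Gamma_\tau\,d\tau]_{2/3}\le Crv^{2/3}\ell^{1/3}$.

Under the condition of Remark 2.3, $S$ is Lipschitz with constant $3/\underline f$, because $\tau(1-\tau)\ge\ell/2$ on $J$. Lemma S.1.1(b) then gives $[\int_J\Gamma_\tau\,d\tau]_{1/2}\le Cr^{3/4}(v+1/\underline f)^{1/2}\ell^{1/4}$.

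Summing over $J$ with Lemma S.4.1(i) proves both statements. ∎

### S.1.2. Technical Details for Theorems 2.1(i) and 2.2(i)

**Lemma S.1.1.** *Let $S(t)$, $t\in[0,1]$, satisfy $\operatorname{rank}S(t)\le r$ and $\|S(t)\|_F\le b$.*

*(a) If $S$ is nondecreasing, then $[\int_0^1S]_{2/3}\le Crb^{2/3}$.*

*(b) If $S$ is $b$-Lipschitz in the Frobenius norm, then $[\int_0^1S]_{1/2}\le Cr^{3/4}b^{1/2}$.*

*Proof.* Take $b=1$. We use the dilation $\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$, which is symmetric and has each nonzero singular value of $S$ twice.

For (b), join both ends of the path linearly to zero in unit time. Apply Lemma S.1.2(b) to the dilation, with $w=\mathbf 1_{[0,1]}$ and $R\le6r$.

For (a), it suffices to bound the Riemann sums $N^{-1}\sum_{i=1}^NS(i/N)$, which converge by monotonicity. The polygonal path through $S(1/N),\dots,S(1)$ is nondecreasing and has rank at most $2r$. By (S.1), the continuous function $\omega$ increases strictly along each nontrivial edge. Traverse the edges so that $2\omega$ increases at unit speed, and rest for time $1/N$ at each of the $N$ vertices. This takes time at most $5$. By (S.1), the squared distance between two positions is at most the elapsed time.

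Join both ends linearly to zero in unit time. The dilation of the resulting path, divided by $\sqrt6$, satisfies the hypothesis of Lemma S.1.2(a) with $R\le28r$. Taking $w$ to be the indicator of the resting times gives the bound. ∎

**Lemma S.1.2.** *Let $H(t)$, $t\in\mathbb R$, be a continuous, compactly supported path of symmetric matrices. Let $w$ be measurable with $|w|\le1$. Put $G=\int wH\,dt$ and $R=\int\operatorname{rank}H\,dt$.*

*(a) If $\|H(t)-H(t')\|_F^2\le|t-t'|$ for all $t,t'$, then $[G]_{2/3}\le CR$.*

*(b) If $H$ is Lipschitz, then $[G]_{1/2}\le CR^{3/4}\big(\int\|H'\|_F^2\,dt\big)^{1/4}$.*

*Proof.* **Step 1: decomposition by eigenvalue size.** For $a\in2^{\mathbb Z}$, let $\Pi_a(t)$ be the spectral projection of $H(t)$ for $\{a\le|x|<2a\}$. Put $G_a=\int wH\Pi_a\,dt$, so that $G=\sum_aG_a$.

Let $\chi_a$ be the even function that equals $a$ on $[a,2a]$, vanishes on $[0,a/2]\cup[4a,\infty)$, and is linear in between. Since $\sum_a(\chi_a')^2\le5$ almost everywhere, $\sum_a\{\chi_a(x)-\chi_a(y)\}^2\le5(x-y)^2$. For symmetric $A,B$ with orthonormal eigenpairs $(\lambda_i,e_i)$ and $(\mu_j,f_j)$,

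$$\|\chi(A)-\chi(B)\|_F^2=\sum_{i,j}\{\chi(\lambda_i)-\chi(\mu_j)\}^2(e_i^\top f_j)^2$$

for every function $\chi$; compare Kittaneh (1985). Hence $F_a(t)=\chi_a(H(t))$ satisfies

$$\sum_a\|F_a(t)-F_a(t')\|_F^2\le5\|H(t)-H(t')\|_F^2.\tag{S.2}$$

Put $N_a=\int\operatorname{rank}F_a\,dt$. At most three of the $\chi_a$ are nonzero at any point, so $\sum_aN_a\le3R$. Also $\|G_a\|_*\le2aN_a$. In case (b), put $E_a=\int\|F_a'\|_F^2\,dt$. Then (S.2) gives $\sum_aE_a\le5\int\|H'\|_F^2\,dt$.

**Step 2: approximation at one scale.** Fix $a$ with $N_a>0$ and a real number $x>0$. Let $h=2N_a/x$. Averaging over shifts shows that some grid $t_0+h\mathbb Z$ satisfies

$$\sum_{i\in\mathbb Z}\operatorname{rank}F_a(t_0+ih)\le N_a/h=x/2 .$$

Let $P$ project onto the orthogonal complement of the ranges of all these matrices. Then $G_a-PG_aP$ has rank at most $x$.

Let $t_-$ be the last grid point not exceeding $t$. Since $F_a\Pi_a=a\Pi_a$ and $PF_a(t_-)=0$,

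$$aP\Pi_a(t)=P\{F_a(t)-F_a(t_-)\}\Pi_a(t).$$

Writing $PH\Pi_aP=(P\Pi_a)(H\Pi_a)(\Pi_aP)$, we obtain

$$\|PH(t)\Pi_a(t)P\|_*\le2a\|P\Pi_a(t)\|_F^2\le\frac2a\|F_a(t)-F_a(t_-)\|_F^2\,\mathbf 1\{\Pi_a(t)\ne0\}.$$

In case (a), the integral of the right side is at most $10hN_a/a$, because $\{\Pi_a\ne0\}$ has measure at most $N_a$. In case (b), it is at most $2h^2E_a/a$, by the Cauchy–Schwarz inequality on each grid cell. Lemma S.4.1(iii) now gives

$$\sum_{k>x}\sigma_k(G_a)\le2aN_a\min\{1,(x_0/x)^\kappa\}\qquad\text{for all }x>0.\tag{S.3}$$

Here $\kappa=1$ and $x_0=10N_a/a^2$ in case (a), while $\kappa=2$ and $x_0=2\sqrt{N_aE_a}/a$ in case (b). In the latter case $E_a>0$, since $F_a$ is nonzero and has compact support.

**Step 3: summation.** Let $\gamma=2/3$ in case (a) and $\gamma=1/2$ in case (b). In both cases $0<1-\gamma<\kappa\gamma$. The interval $(x,2x]$ contains at most $2x$ integers, so Hölder's inequality gives

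$$\sum_{x<k\le2x}\sigma_k(G_a)^\gamma\le(2x)^{1-\gamma}\Big(\sum_{k>x}\sigma_k(G_a)\Big)^\gamma .$$

Summing over $x\in x_02^{\mathbb Z}$ and using (S.3) yields $[G_a]_\gamma\le Cx_0^{1-\gamma}(aN_a)^\gamma$. The powers of $a$ cancel, leaving

$$[G_a]_{2/3}\le CN_a\ \text{ in case (a)},\qquad [G_a]_{1/2}\le CN_a^{3/4}E_a^{1/4}\ \text{ in case (b)}.$$

Sum over $a$ using Lemma S.4.1(i), and apply Hölder's inequality in case (b). ∎

### S.1.3. Proof of Theorem 2.1(ii)

Take $v=1$ and put $\theta(\tau)=\alpha(\Gamma_\tau)-\beta(\Gamma_\tau)$, so that $\int\theta^2\le1$.

For two levels $\tau,\tau'$, let $\sigma=\|\Gamma_\tau\|_F$ and $d=|\theta(\tau)-\theta(\tau')|$. Since $\alpha$ and $\beta$ move in opposite directions, $d$ is the sum of their absolute changes. Hence (S.1) gives $\|\Gamma_\tau-\Gamma_{\tau'}\|_F^2\le2d(2\sigma+d)$. If orthogonal projections $P_1,P_2$ satisfy $P_1\Gamma_{\tau'}=0$ and $\Gamma_{\tau'}P_2=0$, then

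$$\|P_1\Gamma_\tau P_2\|_*\le6d.\tag{S.4}$$

This is immediate if $\sigma\le d$. Otherwise, since $\Gamma_\tau$ has rank one, the left side equals $\|P_1\Gamma_\tau\|_F\|\Gamma_\tau P_2\|_F/\sigma$, which is at most $2d(2\sigma+d)/\sigma$.

Fix $K\ge1$ and let $z_l=l/(K-|l|)$ for $|l|<K$. These are the preimages of $l/K$ under $z\mapsto z/(1+|z|)$, so every real $z$ satisfies $\min_l|z-z_l|\le(1+|z|)^2/K$. Choose $\tau_l$ with $|\theta(\tau_l)-z_l|\le\inf_\tau|\theta(\tau)-z_l|+1/K$. Then

$$\int_0^1\min_l|\theta(\tau)-\theta(\tau_l)|\,d\tau\le\frac2K\int_0^1(1+|\theta|)^2\,d\tau+\frac1K\le\frac9K .$$

Let $P_1$ and $P_2$ project off the column and row spaces of all the $\Gamma_{\tau_l}$. The matrix $\bar\Gamma-P_1\bar\Gamma P_2$ has rank at most $4K$. By (S.4), $\sum_{k>4K}s_k\le54/K$, and so $s_{5K}\le54/K^2$. Together with $s_1\le1$, this proves the claim. ∎

### S.1.4. Proof of Theorem 2.2(ii)

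By (A2), $\Gamma_\tau$ is Lipschitz with constant $1/\underline f$, and $\mu(\tau)=m^{-1}\sum_j\mathsf Eq_j(\tau|X)$ has slope at least $1/\bar f$. Thus there is $\tau_0\in[0,1]$ with

$$\sigma(\tau):=\|\Gamma_\tau\|_F\ge|\mu(\tau)|\ge|\tau-\tau_0|/\bar f .$$

Let $J=(t_1,t_2)$ be $(0,\tau_0)$ or $(\tau_0,1)$. On $J$, write $\Gamma_\tau=\sigma uw^\top$ with unit vectors $u,w$. These can be chosen locally Lipschitz, because the top singular value is simple and $J$ is an interval. The three terms in the derivative are orthogonal, so

$$\|\Gamma_\tau'\|_F^2=\sigma'^2+\sigma^2(\|u'\|_2^2+\|w'\|_2^2).$$

The bounded paths $a=\sqrt\sigma\,u$ and $b=\sqrt\sigma\,w$ therefore satisfy

$$\|a'\|_2^2+\|b'\|_2^2\le\frac{\|\Gamma_\tau'\|_F^2}{\sigma}\le\frac{\bar f}{\underline f^2|\tau-\tau_0|}.\tag{S.5}$$

Let $a_l,b_l$ be the coefficients of $a,b$ in the orthonormal Legendre basis $(L_l)_{l\ge0}$ of $L_2(J)$. Parseval's identity gives $\int_J\Gamma_\tau\,d\tau=\sum_la_lb_l^\top$.

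With $\pi(\tau)=(\tau-t_1)(t_2-\tau)$, we have $-(\pi L_l')'=l(l+1)L_l$. Integration by parts shows that the functions $L_l'/\sqrt{l(l+1)}$, $l\ge1$, are orthonormal for the weight $\pi$, and that $\int_J\pi a'L_l'=l(l+1)a_l$. Bessel's inequality, (S.5) and $\pi\le|\tau-\tau_0|$ give

$$\sum_ll(l+1)\|a_l\|_2\|b_l\|_2\le\frac12\int_J\pi\,(\|a'\|_2^2+\|b'\|_2^2)\le\frac{|J|\bar f}{2\underline f^2}.$$

Adding the two intervals, $\bar\Gamma=\sum_{l\ge0}D_l$ with $\operatorname{rank}D_l\le2$ and $\sum_ll(l+1)\|D_l\|_*\le\bar f/(2\underline f^2)$. For every $K\ge1$,

$$\sum_{k>2K}s_k\le\sum_{l\ge K}\|D_l\|_* .$$

Multiply by $2K$ and sum over $K$. The coefficient of $\|D_l\|_*$ is $l(l+1)$. The coefficient of $s_k$ is $\lceil k/2\rceil(\lceil k/2\rceil-1)$, which is at least $k^2/8$ for $k\ge3$. ∎

## S.2: Proof of Theorem 2.4

In each construction, $X$ indicates the value of a finitely valued variable $x$. Then $\Gamma_\tau$ is simply the table $(q_j(\tau|x))_{x,j}$. Unless stated otherwise, $x$ is uniform.

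We bound $s_k$ from below by compression. If $(\phi_a)$ and $(\varphi_b)$ are orthonormal functions of $x$ and of a uniform task $j$, then $s_k$ is at least the $k$th singular value of the matrix $(\mathsf E[\bar\Gamma_{xj}\phi_a(x)\varphi_b(j)])_{a,b}$. For an interval $I$, let $\Lambda_I(\tau)$ be the distance from $\tau$ to $\mathbb R\setminus I$.

**Case (a).** Let $h_k=d_k^{2/3}/\sum_ld_l^{2/3}$ and $\mathrm P(x=k)=h_k$. Divide $(0,1]$ into consecutive left-open intervals $I_k$ with lengths $h_k$ and midpoints $t_k$. Index the tasks by $\zeta\in\{\pm1\}^K$ and set

$$q_\zeta(\tau|k)=\mathbf 1\{\tau>t_k+h_k\zeta_k/2\}.$$

For $\tau\in I_k$, the rows before $k$ consist of ones and the rows after $k$ vanish. The rank is therefore at most two. Compression to $h_k^{-1/2}\mathbf 1\{x=k\}$ and $\zeta_k$ gives a diagonal matrix with entries of size $h_k^{3/2}/2\ge d_k/2$.

**Case (b).** For $x,j\in\{1,\dots,K\}$, set $q_j(\tau|x)=\mathbf 1\{x>K(1-\tau)\}\mathbf 1\{j>K(1-\tau)\}$. The mean is $\min(x,j)/K$. The matrix $(\min(x,j))$ has eigenvalues $\frac14\sin^{-2}\{(2k-1)\pi/(4K+2)\}$, so $s_k\ge1/(\pi k)^2$.

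**Case (c).** Take disjoint intervals $I_k\subset[0,1]$ of lengths $d_k^{1/2}$. For a covariate $\xi\in\{\pm1\}^K$ and a task $\zeta\in\{\pm1\}^K$, set

$$q_\zeta(\tau|\xi)=\tau+\tfrac12\sum_k\Lambda_{I_k}(\tau)\xi_k\zeta_k.\tag{S.6}$$

The slope lies in $[1/2,3/2]$ and the rank is at most two. Compression to $\xi_k$ and $\zeta_k$ gives $\operatorname{diag}(d_k/8)$.

**Case (d).** We use a variant of the classical Riesz product. Choose $L$ with $2^{L-1}\ge K$, put $d_k=0$ for $k>K$, and let $k_l=\lfloor2^{l-2}\rfloor+1$. Monotonicity of $(d_k)$ gives $\sum_{l=1}^L8^ld_{k_l}\le C_1$ for an absolute constant $C_1$. Set $\epsilon_l=(8^ld_{k_l}/C_1)^{1/2}$, so that $\sum_l\epsilon_l^2\le1$.

Let $\mathcal D_l$ be the dyadic subintervals of $[0,1]$ of length $2^{-l}$. Covariates $\xi$ and tasks $\zeta$ range over all sign vectors indexed by $\mathcal D_1\cup\dots\cup\mathcal D_L$. Define

$$u_\xi(\tau)=\int_0^\tau\sin\Big(\sum_{l=1}^L\epsilon_l\sum_{I\in\mathcal D_l}\xi_I\Lambda_I'(t)\Big)dt,\qquad q_\zeta(\tau|\xi)=\tau\Big(1+\frac{u_\xi(\tau)}8\Big)\Big(1+\frac{u_\zeta(\tau)}8\Big).$$

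For fixed $\xi$, the $L$ inner sums are independent symmetric signs under Lebesgue measure. Hence $u_\xi(1)=0$, and $|u_\xi'|\le1$ gives $|u_\xi|\le1/2$. It follows that $q$ runs from $0$ to $1$ with slope in $[1/2,3/2]$. Its rank is one.

For $I\in\mathcal D_l$, independence of the signs gives

$$\mathsf E[\xi_Iu_\xi(\tau)]=\kappa_l\Lambda_I(\tau),\qquad \kappa_l=\sin\epsilon_l\prod_{l'\ne l}\cos\epsilon_{l'}\ge\epsilon_l/4 .$$

Fix $l$ and compress to $\xi_I,\zeta_I$ for the $2^{l-1}$ intervals $I\in\mathcal D_l$ contained in $[1/2,1]$. The result is diagonal, with entries

$$\frac{\kappa_l^2}{64}\int\tau\Lambda_I^2\,d\tau\ge c\,\epsilon_l^28^{-l}.$$

Thus $s_k\ge cd_{k_l}\ge cd_k$ for $k_l\le k\le2^{l-1}$. These ranges cover $1,\dots,K$.

**The order $r^{3/4}$.** Let $r\ge2$ and let $r_0$ be the largest power of two not exceeding $r-1$. Let $W$ be a Hadamard matrix of order $r_0$. Append indices $a,b\le r_0$ to the covariate and the task, and multiply the sum in (S.6) by $W_{ab}$. The rank is at most $r_0+1$. The compression now has each singular value $d_k/(8\sqrt{r_0})$ repeated $r_0$ times. If $\sum_kd_k^{1/2}=1$, then $\sum_ks_k^{1/2}\ge r_0^{3/4}/\sqrt8$.

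**The order $r$.** We use the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). Let $r\ge3$ and take the complete 4-ary tree of depth $L=\lfloor r/3\rfloor$, with children labelled $0,1,2,3$. Covariates $\xi$ and tasks $\zeta$ range over all assignments of signs to the internal nodes.

Walk down from the root, moving from node $w$ to the child labelled $3/2+\xi_w(\zeta_w+1/2)$. This label determines both signs. Hence the indicator of visiting a node $w$ of depth $|w|$ is a product $A_w(\xi)B_w(\zeta)$ of two indicators, each with mean $2^{-|w|}$.

Let $T\in[0,1)$ have the successive labels as its base-4 digits, and set $q_\zeta(\tau|\xi)=\mathbf 1\{\tau>T\}$. An initial segment of the leaves is a disjoint union of at most $3L$ subtrees. The rank is therefore at most $3L\le r$. The mean is

$$1-T=\text{constant}-\sum_w4^{-|w|-1}A_w\xi_w\cdot B_w(\zeta_w+1/2),$$

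where the sum runs over internal nodes. The indicators $A_w,B_w$ depend only on signs at smaller depths. The functions $2^{|w|/2}A_w\xi_w$ are therefore centered and orthonormal, as are the functions $2^{|w|/2}B_w\zeta_w$. When the nodes are ordered by depth, the compression to these two systems is triangular, with diagonal entries $-8^{-|w|}/4$. Lemma S.4.1(ii) gives

$$\sum_ks_k^{2/3}\ge\sum_{l=0}^{L-1}4^l(8^{-l}/4)^{2/3}=4^{-2/3}L.\qquad∎$$

## S.3: Proofs for the Risk Bounds

Let the columns of $U\in\mathbb R^{n\times p}$ be an orthonormal basis of the column space of $\mathbf X$.

### S.3.1. Proof of Theorem 3.1

Fix $\tau$. Put $A=\mathbf X\Gamma_\tau$ and $\lambda=10\sqrt{p+m}$. Let $\Delta$ range over the matrices $\mathbf XS-A$ with $S$ feasible in (3.1), and define

$$\delta_{ij}(t)=\rho_\tau(Y_{ij}-A_{ij}-t)-\rho_\tau(Y_{ij}-A_{ij}).$$

If $F_{ij}$ is the distribution function of $Y_{ij}$, then (A3) and feasibility give

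$$\mathsf E\delta_{ij}(\Delta_{ij})=\int_0^{\Delta_{ij}}\{F_{ij}(A_{ij}+z)-\tau\}\,dz\ge\Delta_{ij}^2/4 .$$

Since $\operatorname{rank}A\le r$, Lemma S.4.1(iii) applied to $A$ and $-\Delta$ gives

$$\|A+\Delta\|_*-\|A\|_*\ge\|\Delta\|_*-2\sqrt r\|\Delta\|_F .$$

Define

$$V=\sup_\Delta\Big\{\sum_{i,j}(\mathsf E\delta_{ij}-\delta_{ij})(\Delta_{ij})-\lambda\|\Delta\|_*-\|\Delta\|_F^2/8\Big\}.$$

For $\hat\Delta=\mathbf X\hat\Gamma_\tau-A$, near-optimality yields $\|\hat\Delta\|_F^2/8\le V+2\lambda\sqrt r\|\hat\Delta\|_F+nm\epsilon$. Hence

$$\|\hat\Delta\|_F^2\le16V+256\lambda^2r+16nm\epsilon .$$

Let $\varepsilon$ be a matrix of independent random signs. We apply symmetrization and Lemma S.4.2, and then use $\langle\varepsilon,\Delta\rangle\le\|U^\top\varepsilon\|\|\Delta\|_*$ and $\|\Delta\|_*\le\sqrt p\|\Delta\|_F$. This gives

$$\mathsf EV\le\mathsf E\sup_\Delta\{2\langle\varepsilon,\Delta\rangle-\lambda\|\Delta\|_*-\|\Delta\|_F^2/8\}\le2p\,\mathsf E(2\|U^\top\varepsilon\|-\lambda)_+^2\le64p,$$

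where the last step is Lemma S.4.3. Thus $\mathsf E\|\hat\Delta\|_F^2\le C\{r(p+m)+nm\epsilon\}$ at every level.

Average over the $L$ levels using convexity of the squared norm. By monotonicity, each entry of $L^{-1}\sum_l\mathbf X\Gamma_{(l-1/2)/L}$ is within $1/L\le n^{-1/2}$ of the corresponding entry of $\mathbf X\bar\Gamma$. ∎

### S.3.2. Proof of Theorem 3.2

Write $U^\top\mathbf Y=D+Z$ with $D=U^\top\mathbf X\bar\Gamma$. Then $Z$ is centered and $\sigma_k(D)^2=nm\,s_k^2$.

**Upper bound.** Let $\mathcal S$ be soft thresholding of singular values at $\lambda=5\sqrt{p+m}$. It is a proximal map, so it is 1-Lipschitz in the Frobenius norm. The estimator defined by $\mathbf X\tilde\Gamma=U\mathcal S(U^\top\mathbf Y)$ is both a shrinkage estimator and a function of $\mathbf X^\top\mathbf Y$.

Let $D_k$ be a best rank-$k$ approximation of $D$, and put $Z_1=Z-\mathcal S(Z)$. Since $\|Z_1\|\le\lambda$, the matrix $\mathcal S(D_k+Z_1)$ has rank at most $k$ and lies within $2\lambda$ of $D_k$ in spectral norm. Therefore

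$$\|\mathcal S(D+Z)-D\|_F\le2\|D-D_k\|_F+\|\mathcal S(Z)\|_F+2\lambda\sqrt{2k}.$$

Lemma S.4.3 gives $\mathsf E\|\mathcal S(Z)\|_F^2\le8p$. Optimizing over $k$, we obtain for all $m\ge p$

$$\mathsf E\|\tilde\Gamma-\bar\Gamma\|_{L_2(P_X)}^2\le C\Big\{\sum_k\min(s_k^2,1/n)+1/n\Big\}.\tag{S.7}$$

This argument does not use the densities. Under (A3) every mean is at least $1/4$, so $s_1\ge1/4$ and the last term is absorbed.

**Lower bound.** Every $Y_{ij}$ has variance at least $1/24$. The columns of $Z$ are thus independent and uniformly sub-Gaussian, with covariance at least $I_p/24$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|ZZ^\top-\mathsf EZZ^\top\|\le m/48$ with probability at least $1-2\cdot9^pe^{-cm}$.

Let $\Pi$ project onto the row space of $D$. By Lemma S.4.3, $\|Z\Pi\|\le12\sqrt p$ with probability at least $1-e^{-2}$. If $C_0$ is large, both events hold with probability at least $1/2$. On their intersection, every $p\times p$ matrix $T$ satisfies

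$$\begin{aligned}\|T(D+Z)-D\|_F^2&=\|TZ(I-\Pi)\|_F^2+\|(T-I)D+TZ\Pi\|_F^2\\&\ge\|TZ\|_F^2-2\|TZ\Pi\|_F^2+\tfrac12\|(T-I)D\|_F^2\\&\ge\tfrac m{96}\|T\|_F^2+\tfrac12\|(T-I)D\|_F^2 .\end{aligned}$$

In a basis $(u_k)$ of left singular vectors of $D$, the last line equals

$$\sum_k\Big\{\frac m{96}\|Tu_k\|_2^2+\frac12\sigma_k(D)^2\|Tu_k-u_k\|_2^2\Big\}\ge c\sum_k\min\{m,\sigma_k(D)^2\}.$$

Every shrinkage estimator satisfies $U^\top\mathbf X\tilde\Gamma=T(D+Z)$ for some $T$. Dividing by $nm$ completes the proof. ∎

### S.3.3. Proof of Theorem 3.3

**Upper bounds.** Part (i) follows from Theorem 3.1. For the other parts we use (S.7), in which the sum is always at most $p/n$.

For (ii) and (iii), we have $\min(s_k^2,1/n)\le n^{-3/4}s_k^{1/2}$, so Theorem 2.2(i) bounds the sum by $C(r/n)^{3/4}$. If $r=1$, Theorem 2.2(ii) and monotonicity of $(s_k)$ give $s_k\le Ck^{-3}$. The sum is then at most $Cn^{-5/6}$.

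For (iv), a Riemann sum with $K$ terms has rank at most $Kr$ and error at most $1/K$. The sum in (S.7) is therefore at most $Kr/n+K^{-2}$. Take $K=\lceil(n/r)^{1/3}\rceil$.

In the lower bounds, $c_0\le1/4$ is a sufficiently small absolute constant.

**Lower bound in (i).** Divide the groups into $r$ blocks, each with between $n/(2r)$ and $2n/r$ observations. In block $b$ and task $j$, use the density $1+c_0\sqrt{r/n}\,\zeta_{bj}(2y-1)$ with $\zeta_{bj}=\pm1$. Each quantile matrix has at most $r$ distinct rows. One sign change alters the law of the data by at most $Cc_0^2$ in squared Hellinger distance, and alters the mean by at least $cc_0^2$ in squared Frobenius norm. Different signs affect disjoint entries. Lemma S.4.4 with $rm$ signs gives the bound $cr/n$.

**Lower bound in (iv).** Let $r_0=r-1$ and $K=\min\{\lfloor p/r_0\rfloor,\lfloor(n/r_0)^{1/3}\rfloor\}$. Divide the groups into blocks $(k,b)$, $k\le K$, $b\le r_0$, whose numbers of observations are within a factor two of $n/(Kr_0)$. Let $t_k$ be the midpoints of $K$ equal subintervals of $[1/4,3/4]$. In block $(k,b)$, use

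$$q_{ij}(\tau)=\mathbf 1\big\{\tau>t_k+c_0\sqrt{Kr_0/n}\,\zeta_{kbj}\big\}.$$

Each threshold stays in its subinterval, so the rank is at most $r_0+1=r$, as in case (a) of Section S.2. The effects of a sign change are bounded as in (i). Lemma S.4.4 gives $cKr_0/n$, which has the stated order.

**A family for (ii) and (iii).** If $r=1$, put $r_0=1$ and $\nu=3$. If $r\ge2$, let $r_0$ be the largest power of two not exceeding $r-1$, and put $\nu=2$. Let $p_0$ be the largest power of two not exceeding $p$. Define $K$, $h$ and $\eta$ by

$$K=\min\{p_0/r_0,\lfloor(n/r_0)^{1/(2\nu)}\rfloor\},\qquad h=c_0/K,\qquad(8\eta)^{\nu-1}=K^\nu\sqrt{r_0/n}.$$

Then $\eta\le1/8$ and $Kr_0/n\asymp\psi_r$.

Divide $p_0$ of the groups into $r_0$ equal blocks. For $k\le K$ and $b\le r_0$, let $u_{kb}\in\{0,\pm1\}^n$ vanish outside block $b$. On the groups of that block, let it follow the $k$th column of a Hadamard matrix of order $p_0/r_0$. These vectors are orthogonal, with squared norms between $n/(2r_0)$ and $n/r_0$.

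Fix a smooth nonzero function $g$ supported in $(0,1)$ with $|g'|\le1$. Require $\int g=0$ if $r=1$ and $\int g>0$ if $r\ge2$. Put $g_k(\tau)=\eta h\,g\{(\tau-1/2)/h-k+1\}$. The $g_k$ are supported in disjoint intervals $I_k\subset[1/2,1]$ of length $h$. For $\zeta_{kbj}\in\{0,\pm1\}$, set

$$q_{ij}(\tau)=\begin{cases}\tau+\sum_{k,b}g_k(\tau)u_{kb}(i)\zeta_{kbj},&r\ge2,\\[3pt]\tau^{-1}\big\{\tau+\sum_kg_k(\tau)u_{k1}(i)\big\}\big\{\tau+\sum_kg_k(\tau)\zeta_{k1j}\big\},&r=1.\end{cases}$$

At every level the rank is at most $r$. Moreover, $|q_{ij}'-1|\le2\eta+2\eta^2<1/2$, and $q_{ij}$ is the identity outside the $I_k$. These models therefore belong to $\mathcal M_r$. Their means are

$$\mathsf EY_{ij}=\tfrac12+\sum_{k,b}\mu_ku_{kb}(i)\zeta_{kbj},\tag{S.8}$$

where $\mu_k=\int g_k$ if $r\ge2$ and $\mu_k=\int g_k^2/\tau$ if $r=1$. In both cases

$$\mu_k\asymp\eta^{\nu-1}h^\nu\asymp c_0^\nu\sqrt{r_0/n},$$

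with constants independent of $c_0$.

**Lower bound in (ii).** Let $m_0$ be the largest power of two not exceeding $m$. Then $Kr_0\le p<m_0$. Take the vectors $(\zeta_{kbj})_j$ to be distinct columns with zero sum of a Hadamard matrix of order $m_0$, padded with zeros. Projecting (S.8) on the right off the constant vector shows that $s_k^2\ge c/n$ for all $k\le Kr_0$. Theorem 3.2 gives the bound $cKr_0/n$.

**Lower bound in (iii).** Let all $Kr_0m$ entries of $\zeta$ range over $\pm1$. By (S.8) and orthogonality, the squared Frobenius distance between two means is at least $cc_0^{2\nu}$ times the Hamming distance.

The entries of $\mathbf X^\top\mathbf Y$ are independent, and each is a sum of $N=n/p$ independent, identically distributed variables. Changing $\zeta_{kbj}$ affects at most $p/r_0$ entries. In each of them, the density of a summand changes only on $I_k$, and its mean changes by at most $2\mu_k$. By Lemma S.3.1 and subadditivity over products, the squared Hellinger distance between the two laws of $\mathbf X^\top\mathbf Y$ is at most

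$$C\frac p{r_0}\big\{N\mu_k^2+h^3+Nh(3/4)^N\big\}.\tag{S.9}$$

The first term is at most $Cc_0^{2\nu}$.

For the second term we show that $p/r_0\le8K^3$. This is clear if $K=p_0/r_0$. Otherwise $2K\ge(n/r_0)^{1/6}$, so $8K^3\ge\sqrt{n/r_0}\ge p/r_0$. The second term is thus at most $Cc_0^3$.

Since $p\le N$, the third term is at most $Cc_0N^2(3/4)^N\le Cc_0$.

Hence (S.9) is at most one for small $c_0$, and Lemma S.4.4 gives $cKr_0/n$. ∎

### S.3.4. Technical Details for Theorem 3.3

Write $d_H^2(f_0,f_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$, and let $f^{*N}$ denote an $N$-fold convolution.

**Lemma S.3.1.** *Let $f_0,f_1$ be densities between $1/2$ and $2$ on $[0,1]$. Suppose that they agree outside an interval of length $h$ and that their means differ by $d$. Then*

$$d_H^2(f_0^{*N},f_1^{*N})\le C\{Nd^2+h^3+Nh(3/4)^N\}.$$

*Proof.* The density $\phi(y)=2\sin^2(\pi y)\mathbf 1_{[0,1]}(y)$ has Fisher information $4\pi^2$ for location. Write $f_i=\phi/4+3\tilde f_i/4$. The densities $\tilde f_0,\tilde f_1$ agree outside the interval and give it the same mass, which is at most $3h$. They can therefore be coupled so that the difference $W$ satisfies

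$$|W|\le h,\qquad\mathrm P(W\ne0)\le3h,\qquad|\mathsf EW|=4d/3 .$$

Let $M\sim\mathrm{Bin}(N,1/4)$ count the summands drawn from $\phi$. Given $M\ge1$ and the other summands, the two sums have laws that are translates of $\phi^{*M}$. The relative shift $S$ is a sum of $N-M$ independent copies of $W$, so $\mathsf E[S^2|M]\le2N^2d^2+3Nh^3$.

By the inequality of Stam (1959), $\phi^{*M}$ has Fisher information at most $4\pi^2/M$. The squared Hellinger distance between the translates is thus at most $\pi^2S^2/M$.

The event $M=0$ has probability $(3/4)^N$. Given this event, the coupled sums differ with probability at most $3Nh$, so their squared Hellinger distance is at most $6Nh$.

The claim follows from joint convexity of $d_H^2$ and $\mathsf E[M^{-1}\mathbf 1\{M\ge1\}]\le8/N$. ∎

### S.3.5. Detail on Remark 3.4

The hypotheses used in part (i) are uniformly smooth, so that rate is unchanged.

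For the lower bound in (ii), repeat the construction with $K=\min\{p_0,\lfloor n^{1/(2a+4)}\rfloor\}$. Then $\eta\le K^{-a}$, so the derivatives of $g_k$ up to order $a+1$ are bounded by a constant depending only on $a$. The resulting lower bound is $cK/n$.

For the upper bound, divide $(0,1)$ into $K$ equal intervals. On each, interpolate $\Gamma_\tau$ by a polynomial of degree $a$ at $a+1$ equally spaced interior nodes. At every level, the error in the quantile matrix has rank at most $2(a+2)$ and entries $O(K^{-a-1})$. Its nuclear norm is therefore $O(\sqrt{nm}\,K^{-a-1})$. The integral of the interpolant has rank at most $2(a+1)K$. Hence $\sum_{k>2(a+1)K}s_k=O(K^{-a-1})$, which gives $s_k=O(k^{-a-2})$. Now apply (S.7). ∎

## S.4: Auxiliary Lemmas

**Lemma S.4.1** (Rotfel'd, Weyl and Mirsky; see Bhatia, 1997). *Let $0<\gamma\le1$.*

*(i) $[A+B]_\gamma\le[A]_\gamma+[B]_\gamma$.*

*(ii) The eigenvalues $\lambda_k$ of a square matrix $A$ satisfy $\sum_k|\lambda_k|^\gamma\le[A]_\gamma$.*

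*(iii) $\sum_k|\sigma_k(A)-\sigma_k(B)|\le\|A-B\|_*$ and $\sum_k|\sigma_k(A)-\sigma_k(B)|^2\le\|A-B\|_F^2$.*

**Lemma S.4.2** (Contraction; Meir and Zhang, 2003). *Let $\varepsilon_i$ be independent random signs and let $\delta_i$ be 1-Lipschitz functions. For any set of vectors $t$ and any function $\pi$ on it,*

$$\mathsf E\sup_t\Big\{\sum_i\varepsilon_i\delta_i(t_i)-\pi(t)\Big\}\le\mathsf E\sup_t\Big\{\sum_i\varepsilon_it_i-\pi(t)\Big\}.$$

**Lemma S.4.3.** *Let $\Xi$ have independent centered entries in $[-1,1]$. Let $U$ and $V$ be fixed matrices with $p$ and $p'$ orthonormal columns. Then $W=(\|U^\top\Xi V\|-5\sqrt{p+p'})_+$ satisfies $\mathrm P(W>x)\le e^{-x^2/8}$ for $x\ge0$, and $\mathsf EW^2\le8$.*

*Proof.* The spectral norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two spheres. These nets can be taken of sizes at most $9^p$ and $9^{p'}$. Hoeffding's inequality gives $\mathrm P(\|U^\top\Xi V\|>t)\le9^{p+p'}e^{-t^2/8}$, and $25/8>\log9$. ∎

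**Lemma S.4.4** (Assouad; see Tsybakov, 2009, Theorem 2.12). *Consider models indexed by $\zeta\in\{\pm1\}^d$. Suppose that $\|\mathbf X(\bar\Gamma_\zeta-\bar\Gamma_{\zeta'})\|_F^2$ is at least $c_1$ times the Hamming distance between $\zeta$ and $\zeta'$. Suppose also that the laws of a statistic have squared Hellinger distance at most one whenever $\zeta$ and $\zeta'$ differ in one coordinate. Then every estimator based on that statistic has maximal risk at least $cc_1d/(nm)$.*
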